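# Analysing the Risks of Multi-Task Regression via a Single Leave-One-Out Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Ilbert et al. (2024) express the train and test risks of high-dimensional multi-task ridge regression through deterministic equivalents of a resolvent and of a product of two resolvents. We give a short, self-contained proof of their theorem, with the rate $O(d^{-1/2})$ and exponential concentration. One leave-one-out identity, written over the dual numbers, treats both matrices at once. Two inequalities in the Loewner order then identify the equivalents. No complex analysis and no result from random matrix theory is used. The test formula is false as originally printed. We show this by example and prove the corrected formula in the full generality of the original.

## 1 Introduction

Learning related tasks together can help or hurt, depending on how much signal they share and how much noise they pass to one another. Exact risk formulas quantify this trade-off. Ilbert et al. [1, Theorem 1] state such formulas for linear multi-task regression with concentrated features. The task covariances need not commute, and the coordinates of a sample need not be independent. This paper gives an elementary route to that result.

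**Our Method.** Both risks are affine functions of $\tilde Q$ and of products $\tilde QM\tilde Q$, where $\tilde Q=(I+UU^\top)^{-1}$, the matrix $U$ is the rescaled design, and $M$ is deterministic. If $\omega$ is a formal symbol with $\omega^2=0$, then

$$
(I+\omega M+UU^\top)^{-1}=\tilde Q-\omega\,\tilde QM\tilde Q .
$$

The two matrices are thus the components of a single inverse, to which the usual leave-one-out computation applies unchanged. One component of the outcome is an approximate fixed-point equation for $\mathbb E\tilde Q$. The other is an approximate linear equation for $\mathbb E[\tilde QM\tilde Q]$. Both concern real symmetric matrices, and positivity shows that both are stable.

**Contributions and Main Results.**

1. We prove the train and test risk formulas, with error $O(d^{-1/2})$ and exponential tails, directly from the concentration hypothesis on each sample.
2. We obtain the two deterministic equivalents and their concentration from one computation. The solvability and stability of their defining equations are proved as well.
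3. We correct the printed test formula (Section 4.2).

## 2 Related Work

**Random Matrix Theory in Multi-Task Learning.** The argument in [1] imports the equivalent of $\tilde Q$ from Louart and Couillet (the 2021 version of [2]). It then performs a second leave-one-out expansion for $\tilde QM\tilde Q$ and a third for the square of the $n\times n$ resolvent. The linear system that arises is assumed to be invertible.

**Products of Resolvents.** The closest work, and the simplest complete route to these formulas that we know, is the 2026 version of Louart [2]. Its Corollary 1.7 covers products of resolvents with heterogeneous covariances and is applied to ridge regression. Our equation (4) is its equation (1.10). We also share its device of adding a multiple of $M$ inside the resolvent; differentiating an equivalent is an established technique [3, 4].

That route requires one to:

- construct the fixed point for complex matrix parameters;
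- prove that it depends holomorphically on the parameter;
- establish stability and the resolvent comparison at those complex parameters;
- apply Cauchy's formula.

These steps remain when the argument is specialised to the present model. We need only the real fixed point, and Lemma 3 is the entire deterministic analysis. The results of [2] are much more general than ours.

**High-Dimensional Analysis for Regression.** For a common covariance, quantitative equivalents appear in [5, 6, 7, 8]. First- and second-order equivalents for data mixtures appear in [9]. We make no claim of novelty for the form of the equivalents.

**Origin of the Tools.** Leave-one-out and martingale arguments are classical [10, 11]; see [12] for concentrated vectors. The largest-ratio argument in Lemma 3 is a quantitative form of Yates's uniqueness proof [13]. That proof is applied to deterministic equivalents in [14] and is related to the semi-metric of [15]. Bounding a positive operator through a positive element that it contracts is also standard. Dual numbers go back to Clifford, and they encode derivatives in automatic differentiation and in infinitesimal free probability [16]. Our contribution is to run the finite-dimensional error estimate in this algebra, and the short proof that results.

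## 3 Framework

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\|\cdot\|_{L^r}$ for the $L^r$ norm of a random variable. The Loewner order is $\preceq$. There are $T$ tasks in dimension $d$. Task $t$ has $n_t$ samples, and we set $n=\sum_t n_t$ and $p=Td$. The canonical basis of $\mathbb R^T$ is $(e_t)$.

### 3.1 Regression Model

Task $t$ has features $X^{(t)}\in\mathbb R^{d\times n_t}$ and responses

$$
Y^{(t)}=\frac{X^{(t)\top}W_t}{\sqrt p}+\varepsilon^{(t)}\in\mathbb R^{n_t\times q}.
$$

The matrices $W_t$ are deterministic. The noise rows are independent $\mathcal N(0,\Sigma_N)$ vectors, independent of the features. Put $\sigma^2=\operatorname{tr}\Sigma_N$.

For fixed $\lambda,\gamma_1,\dots,\gamma_T>0$, the estimator is $\hat W_t=\hat W_0+\hat V_t$, where $(\hat W_0,\hat V_1,\dots,\hat V_T)$ minimises

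$$
\frac{\|W_0\|_F^2}{2\lambda}+\sum_{t}\frac{\|V_t\|_F^2}{2\gamma_t}+\frac12\sum_t\Big\|Y^{(t)}-\frac{X^{(t)\top}(W_0+V_t)}{\sqrt p}\Big\|_F^2. \tag{1}
$$

Stack the $T$ task blocks vertically to form $W,\hat W\in\mathbb R^{p\times q}$ and $Y,\varepsilon\in\mathbb R^{n\times q}$. Let $Z\in\mathbb R^{p\times n}$ be block diagonal with blocks $X^{(t)}$, and define

$$
A=(\operatorname{Diag}(\gamma)+\lambda\mathbf 1\mathbf 1^\top)\otimes I_d,\qquad U=\frac{A^{1/2}Z}{\sqrt p},\qquad B=A^{-1/2}W,
$$

$$
Q=(I_n+U^\top U)^{-1},\qquad \tilde Q=(I_p+UU^\top)^{-1}.
$$

Then $Y=U^\top B+\varepsilon$, and Appendix A shows that

$$
\hat W=A^{1/2}UQY,\qquad Y-Z^\top\hat W/\sqrt p=QY. \tag{2}
$$

### 3.2 Assumptions

The hypotheses are those of [1].

**Assumption 1 (Concentrated random vectors).** The feature vectors are independent. A feature vector $x$ of task $t$ has mean zero and covariance $\Sigma^{(t)}$. There are constants $K_1,K_2$, independent of $d$, such that every 1-Lipschitz $f:\mathbb R^d\to\mathbb R$ satisfies

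$$
\mathbb P\big(|f(x)-\mathbb Ef(x)|\ge s\big)\le K_1e^{-(s/K_2)^2}\qquad\text{for all }s>0.
$$

**Assumption 2 (High-dimensional asymptotics).** As $d\to\infty$, we have $T=O(1)$ and $n/d\to c_0<\infty$.

The constants in $\lesssim$ and $O(\cdot)$, and the constant $c>0$, depend only on $K_1,K_2$ and on upper bounds for $T$, $n/d$ and $\|A\|$. For matrices, $O(\cdot)$ refers to the operator norm.

## 4 Main Theoretical Results

### 4.1 Estimation of the Performances

Let $(x^{(t)},y^{(t)})$ be a fresh sample from task $t$. The risks given the design are

$$
\mathcal R_{\rm train}(Z)=\frac1{Tn}\,\mathbb E\Big[\big\|Y-Z^\top\hat W/\sqrt p\big\|_F^2\,\Big|\,Z\Big],
$$

$$
\mathcal R_{\rm test}(Z)=\frac1T\sum_t\mathbb E\Big[\big\|y^{(t)}-\hat W_t^\top x^{(t)}/\sqrt p\big\|^2\,\Big|\,Z\Big].
$$

Their expectations are the risks $\mathcal R^\infty_{\rm train}$ and $\mathcal R^\infty_{\rm test}$ of [1].

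Put $C_t=A^{1/2}(e_te_t^\top\otimes\Sigma^{(t)})A^{1/2}$ and $C=\sum_tC_t$. If sample $i$ belongs to task $t$, the column $u_i$ of $U$ has covariance $S_i=C_t/p$. Define $G\succeq0$ and, for symmetric $M$, the symmetric matrix $G_2(M)$ by

$$
G=\Big(I+\sum_{i=1}^n\frac{S_i}{1+\delta_i}\Big)^{-1},\qquad \delta_i=\operatorname{tr}(S_iG), \tag{3}
$$

$$
G_2(M)=GMG+\sum_{i=1}^n\frac{\operatorname{tr}(S_iG_2(M))}{(1+\delta_i)^2}\,GS_iG. \tag{4}
$$

Since $S_i$ takes at most $T$ values, (3) is a system in $T$ scalar unknowns and (4) reduces to a $T\times T$ linear system. Lemma 1 in Appendix B shows that both have unique solutions, which are deterministic equivalents of $\tilde Q$ and $\tilde QM\tilde Q$. In [1] these equivalents are written $\bar{\tilde Q}$ and $\bar{\tilde Q}_2(M)$.

**Theorem 1 (Asymptotic train and test risk).** *Suppose that Assumptions 1 and 2 hold. Set $\kappa=\|B\|_F^2/p+\sigma^2$ and*

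$$
\bar{\mathcal R}_{\rm test}=\underbrace{\frac{\operatorname{tr}(B^\top G_2(C)B)}{Tp}}_{\text{signal term}}+\underbrace{\sigma^2\,\frac{\operatorname{tr}(CG)-\operatorname{tr}G_2(C)}{Tp}+\sigma^2}_{\text{noise terms}}, \tag{5}
$$

$$
\bar{\mathcal R}_{\rm train}=\frac{\operatorname{tr}(B^\top GB)}{Tn}-\frac{\operatorname{tr}(B^\top G_2(I)B)}{Tn}+\sigma^2\,\frac{n-p+\operatorname{tr}G_2(I)}{Tn}. \tag{6}
$$

*Then, for each of the two risks and all $s>0$,*

$$
|\mathcal R^\infty-\bar{\mathcal R}|\lesssim\frac{\kappa}{\sqrt d},\qquad 
\mathbb P\big(|\mathcal R(Z)-\mathcal R^\infty|>\kappa s\big)\le2e^{-c\,m\min(s^2,s)},
$$

*where $m=p$ for the test risk and $m=n$ for the train risk.*

The proof is in Appendix C. The scale $\kappa$ is bounded when $\|W\|_F^2=O(d)$ and $\sigma^2=O(1)$. In that case the Borel–Cantelli lemma gives $\mathcal R(Z)-\bar{\mathcal R}\to0$ almost surely for the test risk, and also for the train risk if $c_0>0$.

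### 4.2 Comparison with the Printed Statement

**Train risk.** The noise term in [1] contains $\operatorname{tr}(\Sigma_N\bar Q_2)$, where $\bar Q_2$ is an equivalent of $Q^2$. The two factors have sizes $q$ and $n$, so this must be read as $\sigma^2\operatorname{tr}\bar Q_2$. Appendix D identifies $\bar Q_2$ and shows that $\operatorname{tr}\bar Q_2=n-p+\operatorname{tr}G_2(I)$. Hence (6) is the train formula of [1, Theorem 1]. The explicit equivalents in [1, Lemma 1] contain misprints, such as $c_0$ in place of $n_t/p$; equations (3), (4) and (17) replace them.

**Test risk.** With the same reading, the printed formula is

$$
\frac{\operatorname{tr}(B^\top G_2(A)B)}{p}+\sigma^2\,\frac{\operatorname{tr}\bar Q_2}{p}+\sigma^2 .
$$

Each of its first two terms is wrong, already for $T=q=1$.

- *Signal term.* Let the features and the noise be zero. The risk is $0$. But $G_2(A)=A$, so the printed value is $\|W\|^2/d$.
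- *Noise term.* Take standard Gaussian features, $n=d$, $W=0$, $\sigma^2=1$ and $\lambda=\gamma_1=1/8$. By the exact identity (15) below, the risk is $1+\mathbb E\operatorname{tr}(\tilde Q-\tilde Q^2)/(4d)\le17/16$. Since $Q^2\succeq I-2U^\top U$, we have $\mathbb E\operatorname{tr}Q^2/d\ge1/2$. The printed value is therefore at least $3/2-o(1)$.

The discrepancy enters in the last step of the expansion in [1, Appendix D.1]. There the test covariance and the factor $1/T$ are dropped, and the noise quadratic form is replaced by that of the train risk. Formula (5) is the equivalent of the expression before that step, and it needs no extra hypothesis.

## 5 Conclusions and Future Works

The risk formulas follow from one leave-one-out identity and two order inequalities. The product of two resolvents needs neither its own probabilistic argument nor a perturbed fixed point. It would be natural to try the rings $\mathbb R[\omega]/(\omega^k)$ on longer products, which appear when the risks are differentiated in the hyperparameters.

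# Appendix

**Roadmap.** Appendix A solves (1). Appendix B states and proves the deterministic equivalents, and Appendix C deduces Theorem 1. These three sections are the whole proof. Appendix D supplies the equivalent of $Q^2$ for comparison with [1], and Appendix E lists limitations.

## A Minimization Problem

The objective (1) is a strictly convex quadratic. Let $\xi=Y-Z^\top\hat W/\sqrt p$ be the residual, with task blocks $\xi_t$. Stationarity gives

$$
\hat V_t=\gamma_tX^{(t)}\xi_t/\sqrt p,\qquad \hat W_0=\lambda\sum_tX^{(t)}\xi_t/\sqrt p .
$$

Thus $\hat W=AZ\xi/\sqrt p=A^{1/2}U\xi$. It follows that $\xi=Y-U^\top U\xi$, so $\xi=QY$. This proves (2).

## B Lemma 1 and its Proof

### B.1 Lemma 1

Set $\eta=np^{-3/2}$, so that $\eta\lesssim d^{-1/2}$.

**Lemma 1 (Deterministic equivalents).** *Equations (3) and (4) have unique solutions. Let $M$ be deterministic and symmetric with $\|M\|\le1$, and let $(F,\bar F)$ be either $(\tilde Q,G)$ or $(\tilde QM\tilde Q,G_2(M))$. For every deterministic $H$ with $\|H\|_*\le1$ and every $s>0$,*

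$$
\|\mathbb EF-\bar F\|\lesssim\eta,\qquad \mathbb P\big(|\operatorname{tr}H(F-\mathbb EF)|>s\big)\le2e^{-c\min(p^2s^2/n,\;ps)}.
$$

### B.2 Preliminaries

**Moments.** Integrating the tail in Assumption 1 gives $\|f(u_i)-\mathbb Ef(u_i)\|_{L^r}\lesssim\sqrt{r/p}$ for 1-Lipschitz $f$ and $r\ge1$. Consequently, for a deterministic vector $a$ and a deterministic symmetric matrix $D$,

$$
\|a^\top u_i\|_{L^r}\lesssim\sqrt{r/p}\,\|a\|,\qquad \|u_i^\top Du_i-\operatorname{tr}(S_iD)\|_{L^r}\lesssim r\|D\|/\sqrt p. \tag{7}
$$

The first bound is immediate. It implies

$$
\|S_i\|\lesssim1/p,\qquad \sum_i\|S_i\|\lesssim1,\qquad \tau:=\max_i\operatorname{tr}S_i\lesssim1 .
$$

For the second, split $D$ into positive and negative parts and rescale, so that $0\preceq D\preceq I$. Let $f=\|D^{1/2}u_i\|$ and $\mu=\mathbb Ef\le\sqrt\tau$. Then $f^2-\mu^2=(f-\mu)^2+2\mu(f-\mu)$ has $L^r$ norm $O(r/\sqrt p)$. Centring at most doubles this norm.

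**Bernstein's inequality.** Let $\mathbb E_i$ denote expectation given $u_1,\dots,u_i$. Suppose that real martingale differences $\Delta_i$ satisfy $\mathbb E_{i-1}|\Delta_i|^r\le(r\ell_i)^r$ for all integers $r\ge2$, with deterministic $\ell_i$. Then

$$
\mathbb P\Big(\Big|\sum_i\Delta_i\Big|>s\Big)\le2\exp\Big(-c\min\Big(\frac{s^2}{\sum_i\ell_i^2},\frac{s}{\max_i\ell_i}\Big)\Big). \tag{8}
$$

Indeed, expanding the exponential and using $r^r\le e^rr!$ gives $\mathbb E_{i-1}e^{\nu\Delta_i}\le\exp(2e^2\nu^2\ell_i^2)$ whenever $e|\nu|\ell_i\le1/2$. Chernoff's bound then gives (8).

**Dual numbers.** We work over the commutative ring $\mathbb R[\omega]/(\omega^2)$. For a scalar, vector or matrix $F=F_0+\omega F_1$, set $\|F\|=\|F_0\|+\|F_1\|$, written $|F|$ for scalars. This norm is submultiplicative. Transpose, trace and expectation act componentwise, so (7) also holds for dual $a$ and $D$. We will use the following fact: if $x,y$ are real and $|y|\le x-1$, then

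$$
\Big|\frac1{x+\omega y}\Big|=\Big|\frac1x-\omega\frac y{x^2}\Big|\le\frac{2x-1}{x^2}\le1. \tag{9}
$$

### B.3 The leave-one-out identity

Define

$$
R=(I+\omega M+UU^\top)^{-1}=\tilde Q-\omega\tilde QM\tilde Q,
$$

and let $R_i$ be the same matrix with $u_i$ replaced by $0$. Both are symmetric with norm at most $2$, and $R_i$ is independent of $u_i$. Put

$$
\beta_i=1+u_i^\top R_iu_i,\qquad b_i=1+\operatorname{tr}(S_i\,\mathbb ER).
$$

We have $-\tilde Q\preceq\tilde QM\tilde Q\preceq\tilde Q$, and likewise with $u_i$ removed. Hence (9) gives $|1/\beta_i|\le1$ and $|1/b_i|\le1$. The resolvent identity $R_i-R=Ru_iu_i^\top R_i$ yields

$$
R_iu_i=\beta_iRu_i,\qquad R_i-R=R_iu_iu_i^\top R_i/\beta_i. \tag{10}
$$

**Lemma 2.** *The tail bound of Lemma 1 holds, and*

$$
\Big\|\,\mathbb E[R]\Big(I+\omega M+\sum_i\frac{S_i}{b_i}\Big)-I\,\Big\|\lesssim\eta. \tag{11}
$$

*Proof.* **Fluctuations.** For deterministic real $H$, conditionally on all columns other than $u_i$,

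$$
\|\operatorname{tr}H(R-R_i)\|_{L^r}\lesssim r\|H\|_*/p. \tag{12}
$$

For $H$ of rank one, this follows from (10), Cauchy–Schwarz and (7). The singular value decomposition gives the general case.

Since $R_i$ does not depend on $u_i$,

$$
\operatorname{tr}H(R-\mathbb ER)=\sum_i(\mathbb E_i-\mathbb E_{i-1})\operatorname{tr}H(R-R_i).
$$

By (12) and Jensen's inequality, (8) applies to each of the two components with $\ell_i\lesssim\|H\|_*/p$. This proves the tail bound. Orthogonality of the increments also gives $\|\operatorname{tr}H(R-\mathbb ER)\|_{L^2}\lesssim\sqrt n\,\|H\|_*/p$.

Now decompose

$$
\beta_i-b_i=\big(u_i^\top R_iu_i-\operatorname{tr}S_iR_i\big)+\operatorname{tr}S_i(R_i-R)+\operatorname{tr}S_i(R-\mathbb ER).
$$

Apply (7) conditionally on $R_i$ to the first term, and the two preceding moment bounds with $H=S_i$ to the others. We obtain

$$
\|\beta_i-b_i\|_{L^2}\lesssim p^{-1/2}+p^{-1}+\sqrt n/p\lesssim p^{-1/2}. \tag{13}
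$$

**Mean.** By (10), $b_iRu_i=R_iu_i-(\beta_i-b_i)Ru_i$. Multiply by $u_i^\top$ and take expectations:

$$
b_i\,\mathbb E[Ru_iu_i^\top]-\mathbb E[R]S_i=\mathbb E[R_i-R]\,S_i-\mathbb E\big[(\beta_i-b_i)Ru_iu_i^\top\big].
$$

The first term on the right is $O(p^{-2})$, by (12) and $\|S_i\|\lesssim1/p$. For the second, take real unit vectors $a,a'$. Since $|a^\top Ru_i|\le|a^\top R_iu_i|$, Hölder's inequality with (7) and (13) gives

$$
\mathbb E\big|(\beta_i-b_i)\,a^\top Ru_i\,u_i^\top a'\big|\le\|\beta_i-b_i\|_{L^2}\,\|a^\top R_iu_i\|_{L^4}\,\|u_i^\top a'\|_{L^4}\lesssim p^{-3/2}.
$$

Thus $\mathbb E[Ru_iu_i^\top]=\mathbb E[R]S_i/b_i+O(p^{-3/2})$. Substituting this into the expectation of $I=R(I+\omega M)+\sum_iRu_iu_i^\top$ proves (11). ∎

### B.4 Stability of the two equations

All matrices in this subsection are real and symmetric. For $P\succeq0$ and any $N$, define

$$
\Gamma(P)=\Big(I+\sum_i\frac{S_i}{1+\operatorname{tr}S_iP}\Big)^{-1},\qquad L(N)=\sum_i\frac{\operatorname{tr}S_iN}{(1+\delta_i)^2}\,GS_iG .
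$$

Equations (3) and (4) read $G=\Gamma(G)$ and $(\mathrm{Id}-L)G_2(M)=GMG$.

**Lemma 3.**

*(a) The map $\Gamma$ has a unique fixed point $G$, and $\|P-G\|\lesssim\|P-\Gamma(P)\|$ whenever $0\preceq P\preceq I$.*

*(b) The map $\mathrm{Id}-L$ is invertible, and $\|(\mathrm{Id}-L)^{-1}N\|\lesssim\|N\|$.*

*Proof.* (a) The map $\Gamma$ is continuous, preserves order, and satisfies $0\prec\Gamma(P)\preceq I$. Its iterates from $0$ therefore increase to a fixed point $G$.

Let $0\preceq P,P'\preceq I$, with $\|P-\Gamma(P)\|\le\zeta$ and $\|P'-\Gamma(P')\|\le\zeta$. The numbers $x_i=1+\operatorname{tr}S_iP$ and $x_i'=1+\operatorname{tr}S_iP'$ lie in $[1,1+\tau]$. Let $\rho\in[1,1+\tau]$ be the largest of all the ratios $x_i/x_i'$ and $x_i'/x_i$. By the definition of $\Gamma$,

$$
\Gamma(P)\preceq\rho\,\Gamma(P'),\qquad\Gamma(P')\preceq\rho\,\Gamma(P).
$$

It follows that $\|P-P'\|\le2\zeta+\rho-1$ and $P-\rho P'\preceq(1+\rho)\zeta I$. By symmetry we may assume that $x_j=\rho x_j'$ for some $j$. This equality gives

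$$
\rho-1=\operatorname{tr}S_j(P-\rho P')\le\tau(2+\tau)\zeta .
$$

Hence $\|P-P'\|\lesssim\zeta$. Taking $P'=G$ proves both the estimate and uniqueness.

(b) The linear map $L$ preserves order. With $\theta=\tau/(1+\tau)<1$,

$$
L(G)=G\Big(\sum_i\frac{\delta_i}{1+\delta_i}\,\frac{S_i}{1+\delta_i}\Big)G\preceq\theta\,G(G^{-1}-I)G\preceq\theta G.
$$

Let $g=\|G^{-1}\|\le1+\sum_i\|S_i\|\lesssim1$. If $\|N\|\le1$, then $-gG\preceq N\preceq gG$, and so $\|L^kN\|\le g\theta^k$. The series $\sum_{k\ge0}L^k$ therefore inverts $\mathrm{Id}-L$ and has norm at most $g(1+\tau)$. ∎

### B.5 Proof of Lemma 1

Only the bounds on the expectations remain. Write $\mathbb ER=P-\omega N$, where $P=\mathbb E\tilde Q$ and $N=\mathbb E[\tilde QM\tilde Q]$. Then $0\preceq P\preceq I$ and $\|N\|\le1$. Expanding $1/b_i$ gives

$$
I+\omega M+\sum_i\frac{S_i}{b_i}=\Gamma(P)^{-1}+\omega M',\qquad M'=M+\sum_i\frac{\operatorname{tr}S_iN}{(1+\operatorname{tr}S_iP)^2}\,S_i .
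$$

The inverse of this matrix is $\Gamma(P)-\omega\Gamma(P)M'\Gamma(P)$, which has norm $O(1)$. Multiply (11) on the right by this inverse and read off the two components:

$$
P=\Gamma(P)+O(\eta),\qquad N=\Gamma(P)M'\Gamma(P)+O(\eta). \tag{14}
$$

The first relation and Lemma 3(a) give $P=G+O(\eta)$. Hence $\Gamma(P)=G+O(\eta)$ and $\operatorname{tr}S_iP=\delta_i+O(\eta)$. Since $\sum_i\|S_i\|\lesssim1$, the second relation becomes

$$
N=GMG+L(N)+O(\eta).
$$

Lemma 3(b) now gives $N=G_2(M)+O(\eta)$. ∎

## C Risk Estimation (Proof of Theorem 1)

We use the identities $UQ=\tilde QU$ and $\tilde QUU^\top=I-\tilde Q$.

### C.1 Test Risk

By (2), $A^{-1/2}(\hat W-W)=\tilde Q(U\varepsilon-B)$. Averaging over the test samples gives

$$
\mathcal R_{\rm test}(Z)=\sigma^2+\frac1{Tp}\,\mathbb E\Big[\big\|C^{1/2}\tilde Q(U\varepsilon-B)\big\|_F^2\,\Big|\,Z\Big].
$$

Since $\mathbb E\varepsilon=0$ and $\mathbb E\varepsilon\varepsilon^\top=\sigma^2I_n$,

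$$
\mathcal R_{\rm test}(Z)=\sigma^2+\frac{\operatorname{tr}(B^\top\tilde QC\tilde QB)+\sigma^2\big(\operatorname{tr}C\tilde Q-\operatorname{tr}\tilde QC\tilde Q\big)}{Tp}. \tag{15}
$$

### C.2 Train Risk

By (2), the residual is $Q(U^\top B+\varepsilon)$. We have $UQ^2U^\top=\tilde Q-\tilde Q^2$. Also $\operatorname{tr}Q^2=n-p+\operatorname{tr}\tilde Q^2$, because $U^\top U$ and $UU^\top$ have the same nonzero eigenvalues. Therefore

$$
\mathcal R_{\rm train}(Z)=\frac{\operatorname{tr}\big(B^\top(\tilde Q-\tilde Q^2)B\big)+\sigma^2\big(n-p+\operatorname{tr}\tilde Q^2\big)}{Tn}. \tag{16}
$$

### C.3 Error Bounds

Each of (15) and (16) is a constant plus three terms of the form $\operatorname{tr}(HF)$. In every term, $F\in\{\tilde Q,\tilde Q^2,\tilde QC\tilde Q\}$ and $H$ is deterministic with $\|H\|_*\lesssim\kappa p/m$. Since $\|C\|\lesssim1$ and $G_2$ is linear, Lemma 1 applies to all of them after rescaling.

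Replacing each $F$ by its equivalent produces (5) and (6). The error in expectation is

$$
O\Big(\frac{\kappa p}{m}\,\eta\Big)=O\Big(\frac{\kappa\,n}{m\sqrt p}\Big)=O\Big(\frac{\kappa}{\sqrt d}\Big),
$$

because $n\lesssim m$.

For concentration, apply the tail bound of Lemma 1 to each term at a level proportional to $sm/p$. The exponent is of order $\min(m^2s^2/n,\,ms)\gtrsim m\min(s^2,s)$. A union bound gives the claim with prefactor $6$, and decreasing $c$ reduces the prefactor to $2$. ∎

## D The Deterministic Equivalent of $Q^2$

Theorem 1 does not use this section. We include it because the statement in [1] is phrased in terms of an equivalent of $Q^2$. Define

$$
\bar Q_2=\operatorname{Diag}\Big(\frac1{1+\delta_i}-\frac{h_i}{(1+\delta_i)^2}\Big)_{i\le n},\qquad h_i=\operatorname{tr}(S_iG_2(I)). \tag{17}
$$

**Lemma 4.** *We have $\operatorname{tr}\bar Q_2=n-p+\operatorname{tr}G_2(I)$ and $\|\mathbb EQ^2-\bar Q_2\|\lesssim d^{-1/2}$. For deterministic $H$ with $\|H\|_*\le1$, we have $\operatorname{tr}H(Q^2-\bar Q_2)\to0$ almost surely.*

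*Proof.* Multiply (3) and (4), with $M=I$, by $G^{-1}$ and take traces. This gives

$$
p-\operatorname{tr}G=\sum_i\frac{\delta_i}{1+\delta_i},\qquad \operatorname{tr}G-\operatorname{tr}G_2(I)=\sum_i\frac{h_i}{(1+\delta_i)^2},
$$

and the trace identity follows.

Now take $M=-I$ in Section B.3. The two components of $J=I_n-U^\top RU=Q+\omega(Q^2-Q)$ sum to $Q^2$. Fix a unit vector $a\in\mathbb R^n$ and put

$$
w_i=\sum_{j\ne i}a_ju_j,\qquad z_i=u_i^\top R_iw_i,\qquad \ell_i=\frac{|a_i|}{\sqrt p}+\frac1p .
$$

Then $\sum_i\ell_i^2\lesssim1/p$. The vector $R_iw_i$ is independent of $u_i$. Its norm is at most $1$, since $\|(I+VV^\top)^{-1}V\|\le1/2$ for any real matrix $V$. So $z_i$ is centred, and its conditional $L^r$ norm is $O(\sqrt{r/p})$. By (10),

$$
(Ja)_i=\frac{a_i-z_i}{\beta_i},\qquad a^\top Ja=\frac{(a_i-z_i)^2}{\beta_i}+\Big(\sum_{j\ne i}a_j^2-w_i^\top R_iw_i\Big).
$$

The first identity, (13) and Cauchy–Schwarz give $|\mathbb E(Ja)_i-a_i/b_i|\lesssim\ell_i$. Hence $\mathbb EJ=\operatorname{Diag}(1/b_i)+O(p^{-1/2})$. By Lemma 1, $b_i=1+\delta_i+\omega h_i+O(\eta)$. Adding the two components proves the bound on $\mathbb EQ^2$.

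By the second identity, (7) and (9), $a^\top Ja$ is within conditional $L^r$ distance $O(r\ell_i)$ of a variable that does not depend on $u_i$: replace its first term by $a_i^2/(1+\operatorname{tr}S_iR_i)$. Applying (8) to its martingale increments and integrating the tail gives $\|a^\top(J-\mathbb EJ)a\|_{L^4}\lesssim p^{-1/2}$. Diagonalising the symmetric part of $H$ extends this bound to $\operatorname{tr}H(J-\mathbb EJ)$. Markov's inequality and the Borel–Cantelli lemma finish the proof. ∎

## E Limitations

The constants depend on $\|A\|$, so the ridgeless limit is not covered. The concentration statement concerns the risks given the design, with the noise averaged out. The proof does not give the complex spectral parameters or the Frobenius-norm estimates of [2, 8], which Theorem 1 does not need. Finally, we have not re-derived the optimal $\lambda$ or the risk estimators that [1] deduces from its printed test formula.
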